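# Re-using Samples as Well as Models: Optimal Regret for Learning from Mixture Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for the mixture of $K$ training distributions whose trained model has the least validation loss, under a budget of $\Lambda$ stochastic gradients. The target need not be a mixture of the sources. Suppose that the sample gradients have $s$ bounded derivatives and that each sample may be used $k$ times. We show that the minimax simple regret is $\Lambda^{-1/p}$ up to logarithmic factors, where

$$p=2+\frac{\big(K-1-2\min\{k-1,s\}\big)_+}{s}.$$

Until the smoothness is exhausted, one more use of each sample is therefore worth as much as deleting two sources. Warm starts alone do not improve the exponent of grid search.

For losses that are only smooth, we also give a tree search over models instead of mixtures. It uses each sample at most twice and has regret $\tilde O((K/\Lambda)^{1/\max\{2,d\}})$, where $d$ is the near-optimality dimension of the set of models. Both the exponent and the dependence on $K$ are optimal. We further prove a lower bound for each individual misspecified convex problem.

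## 1 Introduction

A learner with several datasets and little target data must decide how much to draw from each dataset. For example, a clinic may want a risk model trained on records from $K$ hospitals, whose patients differ through an unrecorded disease subtype. The clinic's own records suffice to compare a few models, but not to train one.

Faw, Sen, Shanmugam, Caramanis and Shakkottai [1] posed this as a search problem with a budget of stochastic gradients. Their algorithm, Mix&Match, runs optimistic tree search on the simplex of mixtures and starts each SGD run from the parent's model. A constant number of steps per node then suffices, but only until gradient noise dominates. After that point, their analysis charges each cell at resolution $\varepsilon$ at least a full training run of order $\varepsilon^{-2}$ steps. The bound becomes the *product* of the search cost and the training cost. It gives regret $\Lambda^{-1/(d'+2)}$ at best, where $d'$ is the near-optimality dimension of their partition.

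We ask whether this product is necessary, and what the search really costs. Our results are the following.

**(i) The minimax regret for every amount of sample re-use.** We determine the exponent $p$ above for all $K$, $s$ and $k$ (Theorems 3 and 4). For $K=9$ and $s=4$, for instance, the regret is:

| Uses per sample | 1 | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|---|
| Minimax regret | $\Lambda^{-1/4}$ | $\Lambda^{-2/7}$ | $\Lambda^{-1/3}$ | $\Lambda^{-2/5}$ | $\Lambda^{-1/2}$ |

With one use, as in online SGD, the product is necessary however models are re-used. With $s+1$ uses, the product becomes a *maximum*.

**(ii) Tree search over models.** For smooth losses as in [1], we give an algorithm whose cost depends on the geometry of the good *models* (Theorem 1). Suppose that the sources differ only in the law of a latent variable with $U$ values. For fixed $U$, the regret is $\tilde O((K/\Lambda)^{1/\max\{2,U-1\}})$ and the running time is polynomial. The algorithm does not need to know $U$. In the same setting $d'$ can be $K-U$ or more, so adding sources makes the earlier bound exponentially more expensive.

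**(iii) A lower bound for each problem.** The geometric quantity in our upper bound is also a lower bound, whenever the validation loss is convex and no mixture attains its minimum (Theorem 2).

## 2 Related Work

Optimistic search [2, 3] and its multi-fidelity variants [4, 5] charge each evaluation separately. So do the instance-dependent analyses of certified Lipschitz optimization [6, 7, 8]. With noisy evaluations, this accounting adds two to the dimension in the exponent. Our setting differs because nearby evaluations can share their noise.

For data mixtures, Mansour et al. [9] train a model at every point of a cover of the simplex and bound the number of validation samples needed. Gradient methods on the mixture weights reach stationary points [10], or global optima when the outer objective is assumed convex [11]. These works do not determine the gradient cost of global search.

The closest precedent for our rates is multilevel Monte Carlo for parametric integration, due to Heinrich and Sindambiwe [12, 13]. With unrestricted evaluations, approximating an expectation with $n$ parameters has cost exponent $\max\{2,n/s\}$. At the other end, the exponent $2+n/s$ is that of nonparametric regression [14]. Hall and Yatchew [15] showed that observing derivatives improves regression rates, and our estimator uses the same effect. To our knowledge, the intermediate exponents and the lower bound separating $k$ uses from $k+1$ are new.

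We borrow several other tools. Paired gradients are the control variates of SVRG [16]. Certifying one model for a range of hyperparameters appears in [17, 18], and training a basis expansion of a solution path appears in [19]. Our lower bound uses Kergin interpolation [20, 21], whose compatibility with gradient fields was exploited in [22].

## 3 Problem Setting and Model

### 3.1 Data model

There are $K\ge2$ source distributions $p_1,\dots,p_K$. For $\alpha$ in the probability simplex $\triangle\subset\mathbb R^K$, let $p^{(\alpha)}=\sum_i\alpha_ip_i$.

An algorithm may draw fresh samples from any source. For one unit of budget it sees $\nabla f(w;z)$, for any model $w\in\mathbb R^m$ and any sample $z$ drawn so far. It learns about the samples only in this way.

We call it a **$k$-use algorithm** if it queries each sample at most $k\le\infty$ times. Queries may be adaptive and interleaved. Any method built from online SGD steps and stored checkpoints is a 1-use algorithm.

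### 3.2 Loss function model

Let $F_i=\mathbb E_{z\sim p_i}f(\cdot;z)$, $F_\alpha=\sum_i\alpha_iF_i$ and $w^*(\alpha)=\arg\min F_\alpha$. Let $V$ be the validation loss.

**Assumption 1.** Each $f(\cdot;z)$ is convex and $\beta$-smooth, and each $F_i$ is $\mu$-strongly convex.

**Assumption 2.** For a known point $w_0$ and radius $R$, every sample satisfies $\|\nabla f(w_0;z)\|\le\mu R$.

**Assumption 3.** $V$ is $L$-Lipschitz within distance $2R$ of $w_0$.

Assumption 2 follows from the bound $\mathcal G$ that [1] places on squared gradients at the optimum. Take $R=(\sqrt{\mathcal G}+\beta D)/\mu$, where $D$ bounds the distance from $w_0$ to the optimal models. Unlike [1], we do not assume that the target is a mixture of the sources.

We translate and rescale so that $w_0=0$, $\mu=R=L=1$ and $\beta=\kappa$. Then

$$\|w-w^*(\alpha)\|\le\|\nabla F_\alpha(w)\|\le\kappa\|w-w^*(\alpha)\|,\tag{1}$$

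and in particular $\|w^*(\alpha)\|\le1$.

An *instance* is a problem that satisfies these assumptions. For an integer $s\ge1$, it is **$s$-smooth** if every $\nabla f(\cdot;z)$ has continuous derivatives of orders $1,\dots,s$ with operator norm at most $\kappa$.

## 4 Problem Formulation

Let $G(\alpha)=V(w^*(\alpha))$ and $G^*=\min_\triangle G$. The **simple regret** of a mixture $\hat\alpha$ is $G(\hat\alpha)-G^*$. It never exceeds 2. A pair $(\hat\alpha,\hat w)$ is an **$\varepsilon$-solution** if the regret of $\hat\alpha$ and the distance $\|\hat w-w^*(\hat\alpha)\|$ are both at most $\varepsilon$.

As in [1], only gradient evaluations count against the budget. We allow $V$ to be evaluated at any model, and our lower bounds hold even when $V$ is known.

Let $P=\{w^*(\alpha):\alpha\in\triangle\}$ and $P_t=\{w\in P:V(w)\le G^*+t\}$. Write $\mathcal N(S,r)$ for the largest number of points of $S$ at pairwise distances greater than $r$.

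**Definition 1.** For $\varepsilon\in(0,1)$ and $\tau\ge1$, the *search complexity* is

$$\mathcal C_\tau(\varepsilon)=\sup_{\varepsilon\le t\le r\le8}\ \Big(\frac rt\Big)^2\,\mathcal N(P_t,r/\tau),\qquad \mathcal C=\mathcal C_1 .$$

The factor $(r/t)^2$ is the cost of carrying a gradient estimate of accuracy $t$ across a distance $r$. Always $\mathcal C(\varepsilon)\ge\varepsilon^{-2}$, the cost of one training run.

We say that the models have *near-optimality dimension* at most $d$, with constant $C_0$, if $\mathcal N(P_t,t)\le C_0t^{-d}$ for all $t\le8$. Since $P_t\subset P_r$ for $t\le r$, this implies

$$\mathcal C(\varepsilon)\le64\,C_0\,\varepsilon^{-\max\{2,d\}}.\tag{2}$$

Finally, let $q\le K-1$ be the dimension of the affine span of the vector fields $\nabla F_1,\dots,\nabla F_K$, and let $\bar q=\min\{q,m\}$. If the sources differ only in the law of a latent variable with $U$ values, then $q\le U-1$.

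**Remark 1 (Mixtures overcount models).** Suppose that an optimal mixture has full support. Then a set of mixtures of dimension $K-1-q$ shares its model. A fixed partition of the simplex must refine all of this set, so the dimension in [1] satisfies $d'\ge K-1-q$. In contrast, Lemma 1 below gives $d\le\bar q$.

## 5 Algorithm

Our first algorithm, AnchorSearch, works in phases $j=1,\dots,J$. Set

$$r_h=2^{-h},\quad J=\lceil\log_2(4/\varepsilon)\rceil,\quad b=J+\lceil\log_2(16\kappa KJ)\rceil,\quad \nu=\frac1{4Jb},\quad\gamma_j=\frac{\nu r_j}{16\kappa}.$$

To *average to accuracy $\eta$* means to take the mean of enough fresh samples that its error is at most $\eta$ with high probability. Appendix B gives the sample size.

**One model can answer for many mixtures.** An *anchor* is a model $w$ stored with a matrix $g_w\in\mathbb R^{m\times K}$, whose $i$th column estimates $\nabla F_i(w)$. By (1), a small value of $\|g_w\alpha\|$ shows that $w$ is close to $w^*(\alpha)$. *We train only when no stored anchor passes this test.*

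**Children inherit gradient estimates.** Each phase builds a tree of anchors. A child $w$ of $u$ obtains $g_w$ from $g_u$ by averaging $\nabla f(w;z)-\nabla f(u;z)$. This difference has norm at most $\kappa\|w-u\|$. *The deep nodes, which are the numerous ones, are therefore cheap.*

**Poor anchors rule out sets of mixtures.** The anchors at height $j$ in phase $j$ are its *leaves*. For such a leaf we write $j(w)=j$. A leaf $w$ *covers $\alpha$ in phase $j'$*, for $j(w)\le j'\le J+1$, if

$$\|g_w\alpha\|\le r_{j(w)}\Big(\frac12+\frac{j'-j(w)}{2J}\Big).\tag{3}$$

Leaves with poor validation loss enter an eliminated set $\mathcal E$. Mixtures that they cover receive no further training.

**Midpoints replace a fixed partition.** Let $\mathcal L$ be the set of leaves of the current phase. We compare mixtures in the seminorm

$$|a|=\max_{w\in\mathcal E\cup\mathcal L}\|g_wa\|/r_{j(w)},\qquad a\in\mathbb R^K.$$

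Starting from the sources, we add midpoints to a pool until all its midpoints are close to it. *Directions that do not change the gradients are never subdivided.*

> **Algorithm 1: AnchorSearch**
>
> Set $\mathcal E=\emptyset$. For $j=1,\dots,J$:
> 1. Start a new tree with root $0$. Column $i$ of $g_0$ averages $\nabla f(0;z)$, $z\sim p_i$, to accuracy $\gamma_j/(j+1)$.
> 2. Start an empty pool $M$. To *admit* $\alpha$, add it to $M$ and call Fit$(\alpha)$, skipping the call if a leaf in $\mathcal E$ covers $\alpha$ in phase $j$.
> 3. Admit the $K$ vertices of $\triangle$. While the midpoint of two members of $M$ is at $|\cdot|$-distance more than $\nu$ from $M$, admit it.
> 4. For each $w\in\mathcal L$, obtain $\hat V(w)$ within $r_j/2$ of $V(w)$. Let $v_j$ be the least value. Add the leaves with $\hat V(w)>v_j+4r_j$ to $\mathcal E$.
>
> Return a leaf attaining $v_J$ and the mixture that created it.

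> **Algorithm 2: Fit$(\alpha)$ in phase $j$**
>
> Let $u$ be the root. For $h=1,\dots,j$:
> 1. If an anchor $w$ at height $h$ has $\|g_w\alpha\|\le r_h/2$, set $u=w$ and go to the next $h$.
> 2. Otherwise start at $w=u$ and repeat $\lceil\kappa\ln(64\kappa)\rceil$ times:
>    - let $\Delta$ average $\nabla f(w;z)-\nabla f(u;z)$, $z\sim p^{(\alpha)}$, to accuracy $r_h/(64\kappa)$;
>    - replace $w$ by the projection of $w-(g_u\alpha+\Delta)/\kappa$ onto the ball $B(u,2r_h)$.
> 3. Store $w$ at height $h$. Column $i$ of $g_w-g_u$ averages $\nabla f(w;z)-\nabla f(u;z)$, $z\sim p_i$, to accuracy $\gamma_j/(j+1)$. Set $u=w$.

**More uses give higher differences.** Our second algorithm exploits extra smoothness. It represents the whole map $\alpha\mapsto w^*(\alpha)$ by a trigonometric polynomial and runs gradient descent on all mixtures together. Querying one sample at $\ell+1$ nearby models gives a difference of order $\ell$. Integrating such differences damps the noise at frequency $\omega$ by a factor $\|\omega\|^{-\ell}$. *The total variance is then of order $\sum_\omega\|\omega\|^{-2\ell}$, so each order removes two dimensions.* Appendix D specifies this algorithm.

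## 6 Theoretical Results

The proofs are in the appendices. Throughout, $\delta\le1/10$.

### 6.1 Few latent classes imply few models

**Lemma 1.** For $S\subset P$, $r>0$ and $\tau\ge1$,

$$\mathcal N(S,r/\tau)\le(9\kappa\tau)^{\bar q}\,\mathcal N(S,r).$$

Hence $\mathcal C_\tau\le(9\kappa\tau)^{\bar q}\,\mathcal C$. Moreover, the models have near-optimality dimension at most $\bar q$, with a constant depending only on $\kappa$ and $\bar q$.

### 6.2 The search complexity governs the cost

**Theorem 1.** AnchorSearch is a 2-use algorithm. On every instance, with probability at least $1-\delta$, it returns an $\varepsilon$-solution after

$$\tilde O\big(K\kappa^5\,\mathcal C_{64\kappa}(\varepsilon)\big)$$

gradient evaluations. Here $\tilde O$ hides an absolute constant and a fixed power of $\log(K\kappa\,\mathcal C_{64\kappa}(\varepsilon)/\delta)$. In addition:

(a) On the same event, for fixed $q$, the number of arithmetic operations is polynomial in $K,m,\kappa,1/\varepsilon$ and $\log(1/\delta)$.

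(b) If $V$ is the mean of a per-sample score in $[0,1]$, then $O(\varepsilon^{-2}\log(\mathcal C_{64\kappa}(\varepsilon)/\delta))$ validation samples can replace exact access to $V$.

The next theorem fixes arbitrary population losses. It asks that they satisfy the assumptions with some slack, which can always be arranged by loosening $\mu,\beta,R$ by constant factors.

**Theorem 2.** Let $F_1,\dots,F_K$ be 2-strongly convex and $(\kappa-1)$-smooth, with $\|\nabla F_i(0)\|\le1/2$. Let $V$ be convex and satisfy Assumption 3. Suppose that $V(\bar w)\le G^*-\xi$ for some $\xi>0$ and $\|\bar w\|\le1$. Then there is $c=c(\kappa,\bar q,\xi)>0$ such that, for each $\varepsilon\le c$, some instance with exactly these population losses has the following property.

Consider any algorithm, with unlimited sample re-use, that returns an $\varepsilon$-solution with probability at least $1-\delta$ on all instances. If on this instance it does so within $\Lambda$ evaluations with probability at least $1-\delta$, then

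$$\Lambda\ge c\,\mathcal C(\varepsilon)\log(1/\delta).$$

By Lemma 1, the two theorems match up to a factor $K$, logarithms, and constants depending on $\kappa,\bar q,\xi$. Theorem 4 shows that the factor $K$ is needed in the worst case.

### 6.3 Each use of a sample removes two dimensions

Let $\ell=\min\{k-1,s\}$ and $p(d)=2+(d-2\ell)_+/s$.

**Theorem 3.** There is a $k$-use algorithm that, on every $s$-smooth instance, returns an $\varepsilon$-solution with probability at least $1-\delta$ after $\tilde O(\varepsilon^{-p(K-1)})$ evaluations. The hidden factor is a power of $\log(1/(\varepsilon\delta))$ times a constant depending only on $K,s,\kappa$. It does not depend on $m$.

**Theorem 4.** Let $d\ge1$ be an integer, $\kappa\ge3$ and $\Lambda\ge K\ge d+1$. Every $k$-use algorithm with budget $\Lambda$ has expected regret at least

$$c(d,s)\Big(\frac{K-d}{\Lambda\log\Lambda}\Big)^{1/p(d)}$$

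on some $s$-smooth instance with $m=d+1$ and linear $V$. The models of this instance have near-optimality dimension at most $d$, with a constant depending only on $d$.

### 6.4 Putting it together: the minimax regret

**Corollary 1.** Fix $\kappa\ge3$.

(a) For fixed $K,s,k$, the minimax expected regret of $k$-use algorithms over $s$-smooth instances is $\tilde\Theta(\Lambda^{-1/p(K-1)})$.

(b) Fix an integer $d\ge1$ and a large enough $C_0$. Consider the instances with $\bar q\le d+1$ whose models have near-optimality dimension at most $d$ with constant $C_0$. For $\Lambda\ge K\ge2d$ and every $k\ge2$, the minimax expected regret is $\tilde\Theta\big((K/\Lambda)^{1/\max\{2,d\}}\big)$.

*Proof.* For the upper bounds, use Theorem 3 in (a). In (b), use Theorem 1, Lemma 1 and (2). Take $\delta=\varepsilon/10$, choose $\varepsilon$ so that the cost bound fits the budget, and return any mixture if the budget runs out. The lower bounds follow from Theorem 4, with $d=K-1$ in (a). ∎

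For $s=k=1$ the cost exponent is $K+1$. This is also the exponent for training from scratch at $\varepsilon^{-(K-1)}$ grid points. A second use of each sample lowers it to $\max\{2,K-1\}$.

## 7 Limitations

The lower bounds use targets outside the convex hull of the sources. They do not exclude faster rates under the convex hull assumption of [1]. They also rely on samples being visible only through their gradients.

Our optimality claims concern gradient evaluations, and the auxiliary arithmetic can be larger. We have not optimized the logarithms or the dependence on $\kappa$. The constants in Theorem 3 grow quickly with $K$, $s$ and $\kappa$. We report no experiments.

## Appendix A: Standard Facts and the Packing Lemma

We use Bernstein's inequality in Hilbert space [23]. Let $X_1,\dots,X_n$ be independent copies of a vector $X$ with $\|X\|\le B$ and $\mathbb E\|X\|^2\le v$. There is an absolute constant $C$ such that, with probability at least $1-\delta$,

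$$\Big\|\frac1n\sum_iX_i-\mathbb EX\Big\|\le C\sqrt{\frac{v\log(2/\delta)}n}+\frac{CB\log(2/\delta)}n.\tag{4}$$

We also use the volume bound. In a normed space of dimension $n$, a ball of radius $A$ holds at most $(1+2A/\eta)^n$ points at pairwise distances greater than $\eta$.

**Proof of Lemma 1.** A maximal packing covers $S$ by $\mathcal N(S,r)$ closed balls of radius $r$. Fix one such ball $B$, and consider the mixtures whose models lie in $B$.

By (1), their fields $\nabla F_\alpha$ have norm at most $2\kappa r$ on $B$. In the supremum norm on $B$, these fields therefore form a set of diameter at most $4\kappa r$ in an affine space of dimension at most $q$. For two such mixtures, (1) also gives

$$\|w^*(\alpha)-w^*(\alpha')\|\le\|\nabla F_\alpha(w^*(\alpha'))\|\le\sup_B\|\nabla F_\alpha-\nabla F_{\alpha'}\|.$$

Thus $B$ holds at most $(1+8\kappa\tau)^q$ models at pairwise distances greater than $r/\tau$. The volume bound in $\mathbb R^m$ gives $(1+2\tau)^m$ as well. This proves the inequality. The last claim follows by taking $S=P$ and $r=2$, since $\mathcal N(P,2)=1$. ∎

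## Appendix B: Analysis of the Tree Search

Every average in Algorithms 1 and 2 has summands with a known norm bound $B$. At the root $B=1$. At height $h$ we have $B=2\kappa r_h$, because of the projection and smoothness.

For the $n$th average of the run, with accuracy $\eta\le B$, we use $\lceil C(B/\eta)^2\log(8n^2/\delta)\rceil$ fresh samples. By (4), it fails with conditional probability at most $\delta/(4n^2)$. All averages are therefore accurate with probability at least $1-\delta/2$. We work on this event. Note that $\gamma_j\le r_j/(64\kappa)$.

**Lemma 2 (Anchors).** In phase $j$:

1. Every column of every $g_w$ is within $\gamma_j$ of $\nabla F_i(w)$.
2. An anchor $w$ created by $\alpha$ at height $h$ satisfies $\|w-w^*(\alpha)\|\le r_h/(16\kappa)$ and $\|g_w\alpha\|\le r_h/2$.
3. Mixtures that create distinct anchors at height $h$ have models more than $r_h/(4\kappa)$ apart.

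*Proof.* A column is a telescoping sum of at most $j+1$ averages, each with error at most $\gamma_j/(j+1)$. This proves part 1.

For part 2, we show by induction that iteration $h$ of Fit begins with $\|u-w^*(\alpha)\|\le r_{h-1}=2r_h$. This holds at the root. If the lookup succeeds, then (1) gives $\|w-w^*(\alpha)\|\le r_h/2+\gamma_j\le r_h$.

Otherwise the inner loop is projected gradient descent on $F_\alpha$, over a ball that contains $w^*(\alpha)$. Its gradient errors are at most $\gamma_j+r_h/(64\kappa)\le r_h/(32\kappa)$. An exact step contracts distances by $1-1/\kappa$, so the distances $e_n$ to $w^*(\alpha)$ obey

$$e_{n+1}\le\Big(1-\frac1\kappa\Big)e_n+\frac1\kappa\cdot\frac{r_h}{32\kappa}.$$

The final distance is at most $2r_h/(64\kappa)+r_h/(32\kappa)=r_h/(16\kappa)$. Hence $\|g_w\alpha\|\le r_h/16+\gamma_j\le r_h/2$. This completes the induction.

For part 3, suppose that $\alpha$ created $w$, and that $\alpha'$ later created another anchor at the same height. The lookup for $\alpha'$ failed at $w$, so

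$$r_h/2<\kappa\|w-w^*(\alpha')\|+r_h/64.$$

By part 2, $\|w^*(\alpha)-w^*(\alpha')\|>27r_h/(64\kappa)$. ∎

**Lemma 3 (The pool).** Step 3 of Algorithm 1 admits at most $(1+24\kappa2^J/\nu)^q$ midpoints. When it ends, every mixture is within $1/(2J)$ of $M$ in the seminorm $|\cdot|$.

*Proof.* Leaves have norm at most 2. Therefore $\|\nabla F_i(w)\|\le3\kappa$ at every leaf, and $|a|\le4\kappa2^J\|a\|_1$.

The seminorm only increases during a phase. At any time, the midpoints admitted so far are thus more than $\nu$ apart. Replacing each $g_w$ by the true gradients changes a distance between mixtures by at most $\nu/8$. So, for these midpoints, the tuples

$$\big(\nabla F_\alpha(w)/r_{j(w)}\big)_{w\in\mathcal E\cup\mathcal L}$$

are more than $\nu/2$ apart in the maximum norm. They lie in an affine space of dimension at most $q$, in a set of diameter at most $6\kappa2^J$. The volume bound gives the first claim.

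At termination, every average of $2^n$ vertices, with repetitions allowed, is within $n\nu$ of $M$. This is clear for $n=0$. For $n\ge1$, induction places the average within $(n-1)\nu$ of a midpoint of two members of $M$, and that midpoint is within $\nu$ of $M$.

Rounding the coordinates shows that each mixture is within $\ell_1$-distance $K2^{-b}$ of an average of $2^b$ vertices. Its distance from $M$ is at most $b\nu+4\kappa2^JK2^{-b}\le1/(2J)$. ∎

**Proof of Theorem 1.** *Correctness.* Suppose that a leaf $w$ covers $\alpha$ in some phase. By (1), (3) and Lemma 2, $\|w-w^*(\alpha)\|\le\frac32r_{j(w)}$. Hence

$$|\hat V(w)-G(\alpha)|\le2r_{j(w)}.\tag{5}$$

After step 3 of phase $j$, every member of $M$ is covered in phase $j$ by a leaf in $\mathcal E\cup\mathcal L$. By Lemma 3 and (3), *every mixture is covered in phase $j+1$ by such a leaf.*

Fix an optimal mixture $\alpha^*$. Assume inductively that no leaf eliminated before phase $j$ ever covers $\alpha^*$. Then a leaf of phase $j$ covers it, and (5) gives $v_j\le G^*+2r_j$. Each leaf covers its creator, so also $v_j\ge G^*-2r_j$.

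A leaf eliminated in phase $j$ therefore has $\hat V(w)>G^*+2r_j$. By (5) it never covers $\alpha^*$, which completes the induction. The output has regret at most $4r_J\le\varepsilon$. By Lemma 2, it is an $\varepsilon$-solution.

*Cost.* A mixture passed to Fit in phase $j\ge2$ is not covered by an eliminated leaf. It is therefore covered by a retained leaf of phase $j-1$, and

$$G(\alpha)\le v_{j-1}+6r_{j-1}\le G^*+16r_j.$$

The same bound is trivial for $j=1$. By Lemma 2, the number of anchors at height $h\ge1$ in phase $j$ is at most

$$\mathcal N\Big(P_{16r_j},\frac{16r_h}{64\kappa}\Big)\le\Big(\frac{r_j}{r_h}\Big)^2\mathcal C_{64\kappa}(\varepsilon).\tag{6}$$

Here we used $\varepsilon\le16r_j\le16r_h\le8$. Inequality (6) also bounds the number of averages, and hence the logarithms in the sample sizes.

Each of these anchors costs $\tilde O(\kappa^5)$ evaluations in step 2 of Fit and $\tilde O(K\kappa^4(r_h/r_j)^2)$ in step 3. Each root costs $\tilde O(K\kappa^2\varepsilon^{-2})$. Summing over the at most $J^2$ pairs $(j,h)$ gives the stated bound.

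Part (a) follows from Lemmas 1 and 3. All other work is polynomial in $K$, $m$, the pool size and the number of gradients.

For part (b), the leaves of a phase are fixed before its step 4. By Hoeffding's inequality, a fresh batch of $O(r_j^{-2}\log(J|\mathcal L|/\delta))$ samples gives all the values $\hat V$, with failure probability at most $\delta/(2J)$. Use (6) and sum over $j$. ∎

## Appendix C: The Lower Bound for a Given Problem

Both lower bounds use the same bump. Fix a smooth function $\chi$ that equals 1 on $[0,1/16]$ and 0 on $[1/4,\infty)$. For a unit vector $v$, let

$$\psi_v(w)=a\,\langle v,w\rangle\,\chi(\|w\|^2).$$

Choose $a=a(s)\in(0,1/8]$ so that the derivatives of orders $1,\dots,s+1$ have operator norm at most $1/8$. This choice does not depend on the dimension. The bump is supported in $B(0,1/2)$, and its gradient equals $av$ on $B(0,1/4)$.

**Proof of Theorem 2.** Take $s=1$ and $A=40\kappa/(a\xi)$, and assume $\varepsilon\le1/A$. In particular, $\varepsilon\le\xi/4$.

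*Choice of scales.* We claim that there are $t\ge\varepsilon$ and $\rho\in[At,1]$ with

$$(\rho/t)^2\mathcal N(P_t,\rho)\ge c\,\mathcal C(\varepsilon).\tag{7}$$

Take a pair $(t,r)$ that attains at least half of the supremum in Definition 1.

- If $t\le1/A$, set $\rho=\min\{Ar,1\}$. Then $r/8\le\rho\le Ar$, and Lemma 1 gives (7).
- If $t>1/A$, Lemma 1 shows that $\mathcal C(\varepsilon)$ is bounded by a constant. Then $(t,\rho)=(\varepsilon,1)$ works.

*The instance.* Let $w_j=w^*(\alpha_j)$, $j=1,\dots,N$, be a largest $\rho$-packing of $P_t$. Put

$$u_j=w_j+\lambda(\bar w-w_j),\qquad\lambda=\min\{1,5t/\xi\}.$$

Convexity of $V$ gives $V(u_j)\le G^*-4\varepsilon$. Also $0<\|u_j-w_j\|\le10t/\xi\le\rho/4$.

Let $v_j$ be the unit vector opposite to $\nabla F_{\alpha_j}(u_j)$, and let $\psi_j(w)=\rho^2\psi_{v_j}((w-w_j)/\rho)$. These functions have disjoint supports. A sample from source $i$ has loss

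$$F_i+\sum_j\zeta_j\psi_j,$$

where the $\zeta_j$ are independent uniform signs. Every such loss is 1-strongly convex and $\kappa$-smooth, with gradient of norm at most 1 at the origin. The population losses are $F_1,\dots,F_K$.

*The alternatives.* In alternative $j$, the sign $\zeta_j$ has mean

$$\theta_j=\frac{\|\nabla F_{\alpha_j}(u_j)\|}{a\rho}\le\frac{At}{4\rho}\le\frac14$$

in all sources. The gradient of the mixture $\alpha_j$ then vanishes at $u_j$. So the optimal value is at most $G^*-4\varepsilon$, and any $\varepsilon$-solution has $V(\hat w)\le G^*-2\varepsilon$. On the original instance, any $\varepsilon$-solution has $V(\hat w)\ge G^*-\varepsilon$.

Consider the event that the algorithm stops within $\Lambda$ evaluations with $V(\hat w)\ge G^*-\varepsilon$. Its probability is at least $1-\delta$ on the original instance and at most $\delta$ under each alternative. The laws of the transcripts, truncated at $\Lambda$ evaluations, therefore have KL divergence at least $\frac12\ln(1/\delta)$.

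Let $n_j$ count the evaluations in the support of $\psi_j$ in this truncated run. Each such evaluation reveals at most one new copy of $\zeta_j$, and no other evaluation depends on $\zeta_j$. The divergence per copy is $-\frac12\ln(1-\theta_j^2)\le\theta_j^2$. The chain rule gives

$$\theta_j^2\,\mathbb En_j\ge\tfrac12\ln(1/\delta),$$

with the expectation taken on the original instance. Since $\sum_jn_j\le\Lambda$, the result follows from (7). ∎

## Appendix D: The Upper Bound for $k$ Uses

In this appendix, constants depend only on $K,s,\kappa$. Let $n=K-1$, and let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^n$ carry the uniform probability measure. For $g:\mathbb T\to\mathbb R^m$, let $\|g\|_j$ be the largest supremum norm of a partial derivative of order at most $j$.

Let $S_N$ be the tensor product de la Vallée Poussin operator. Its Fourier multiplier $v(\omega)\in[0,1]$ is even, equals 1 for $\|\omega\|_\infty\le N$, and vanishes for $\|\omega\|_\infty\ge2N$. The following facts are classical [24] for $0\le j\le s$:

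- **(F1)** $\|S_Ng\|_j\le C\|g\|_j$.
- **(F2)** $\|S_Ng-g\|_0\le CN^{-s}\|g\|_s$.
- **(F3)** $\|g\|_j\le CN^j\|g\|_0$ if $g$ is a trigonometric polynomial of degree at most $2N$ in each variable.

They follow from the univariate statements, applied one coordinate at a time. Pairing with unit vectors extends them to vector values, with constants independent of $m$.

**Lemma 4 (Estimation from differences).** Suppose that $\|\phi(\cdot;z)\|_s\le A$ for all $z$, and let $g=\mathbb E\phi(\cdot;z)$. For $\eta\in(0,1)$, one can compute a trigonometric polynomial $\hat g$ such that, with probability at least $1-\delta$,

$$\|\hat g-g\|_0\le CA\eta,\qquad\|\hat g\|_s\le CA.$$

This takes $\tilde O(\eta^{-p(n)})$ evaluations of $\phi$, with at most $\ell+1$ for each sample.

*Proof.* Let $N=\lceil\eta^{-1/s}\rceil$, and define $D_ag(x)=N(g(x+e_a/N)-g(x))$ for $a=1,\dots,n$. Computing $D_a^\ell\phi(x;z)$ takes $\ell+1$ evaluations, and its norm is at most $A$.

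The operator $D_a^\ell$ has multiplier $\lambda_a(\omega)=(N(e^{\mathrm i\omega_a/N}-1))^\ell$. For $0<\|\omega\|_\infty\le2N$, we have $\sum_a|\lambda_a(\omega)|^2\ge c\|\omega\|^{2\ell}$.

Let $H_a$ be the real trigonometric polynomial with mean zero and remaining Fourier coefficients

$$\frac{v(\omega)\,\overline{\lambda_a(\omega)}}{\sum_{a'}|\lambda_{a'}(\omega)|^2},\qquad0<\|\omega\|_\infty\le2N.$$

Comparing Fourier coefficients gives

$$S_Ng=\int_{\mathbb T}g+\sum_{a=1}^nH_a*D_a^\ell g.\tag{8}$$

Put $\Sigma=\sum_{0<\|\omega\|_\infty\le2N}\|\omega\|^{-2\ell}$. Then $1\le\Sigma\le CN^{(n-2\ell)_+}\log(2N)$. Parseval's identity and the triangle inequality give

$$\int H_a^2\le C\Sigma,\qquad\sup|H_a|\le CN^\ell\Sigma\le C\Sigma/\eta.$$

Let $X$ be uniform on $\mathbb T$ and independent of $z$. Estimate the first term of (8) by averaging $\phi(X;z)$. Estimate the term with index $a$ by averaging the functions $H_a(\cdot-X)D_a^\ell\phi(X;z)$. Use $\lceil C\Sigma\eta^{-2}\log(2N/\delta)\rceil$ fresh pairs $(X,z)$ for each term, and call the sum $\hat g$.

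By (4) and a union bound, $\|\hat g-S_Ng\|\le A\eta$ at all points of a grid of mesh $c/N$, with probability at least $1-\delta$. For small enough $c$, (F3) with $j=1$ then gives $\|\hat g-S_Ng\|_0\le2A\eta$.

The first conclusion follows from (F2). The second follows from (F1) and (F3), since $N^s\eta\le C$. Finally, $\Sigma\eta^{-2}=\tilde O(\eta^{-p(n)})$. ∎

**Proof of Theorem 3.** Map $\mathbb T$ onto $\triangle$ by

$$\alpha_i(x)=\sin^2x_i\prod_{l<i}\cos^2x_l\quad(i\le n),\qquad\alpha_K(x)=\prod_{l\le n}\cos^2x_l.$$

The map $W^*(x)=w^*(\alpha(x))$ solves $\sum_i\alpha_i(x)\nabla F_i(W^*(x))=0$. The Hessian of each $F_\alpha$ has an inverse of norm at most 1. The implicit function theorem and repeated differentiation therefore give $\|W^*\|_s\le C$.

We maintain a trigonometric polynomial $W$ with $\|W-W^*\|_0\le e$, starting from $W=0$ and $e=1$. Each stage halves $e$ in two steps.

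*Smoothing.* Set $W^0=S_NW$ with $N=\lceil e^{-1/s}\rceil$. Write $W^0=S_NW^*+S_N(W-W^*)$. By (F1)–(F3), there is a constant $C_1\ge1$, independent of $e$, such that

$$\|W^0-W^*\|_0\le C_1e,\qquad\|W^0\|_s\le C_1.$$

*Descent.* Let $T=\lceil\kappa\ln(4C_1)\rceil$. For $t=0,\dots,T-1$ and each source $i$, apply Lemma 4 with accuracy $\eta$ and fresh samples to

$$\phi(x;z)=\nabla f(W^t(x);z),\qquad z\sim p_i.$$

Call the result $\hat g_i^t$, and set

$$W^{t+1}=W^t-\frac1\kappa\sum_i\alpha_i(\cdot)\,\hat g_i^t.$$

By the chain rule, a bound on $\|W^t\|_s$ gives a bound on $\|\phi(\cdot;z)\|_s$. Lemma 4 then bounds $\|W^{t+1}\|_s$. Since $T$ is a constant, all these bounds are constants independent of $e$ and $\eta$.

An exact gradient step contracts by $1-1/\kappa$ at every $x$. Hence

$$\|W^T-W^*\|_0\le e/4+C_2\eta$$

for a constant $C_2\ge1$. Choose $\eta=e/(4C_2)$ and replace $W$ by $W^T$. The next smoothing step resets the bound on the derivatives, so the constants do not grow from stage to stage.

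Stop as soon as $e\le\varepsilon/4$. There are $O(\log(2/\varepsilon))$ calls to Lemma 4, and we divide $\delta$ among them. The total cost is $\tilde O(\varepsilon^{-p(K-1)})$. Each sample is used at most $\ell+1\le k$ times.

Finally, take a grid fine enough that every value of $W^*$ is within $\varepsilon/4$ of a value on the grid. Let $\hat x$ minimize $V(W(x))$ over the grid. Then $G(\alpha(\hat x))\le G^*+3\varepsilon/4$, so $(\alpha(\hat x),W(\hat x))$ is an $\varepsilon$-solution. ∎

## Appendix E: The Lower Bound for $k$ Uses

The idea is to add a random polynomial to each sample loss. At any $k$ points, a small change in this polynomial imitates the gradient of a bump. This remains true when the points are arbitrarily close together.

**Lemma 5 (Kergin interpolation of gradients).** Let $\psi$ be smooth on a closed cube $Q$, and let $x_1,\dots,x_k\in Q$. There is a polynomial $\Pi$ of degree at most $k$, without constant term, such that $\nabla\Pi(x_i)=\nabla\psi(x_i)$ for every $i$. Its coefficients are at most $C(k,Q)\|\psi\|_{C^k}$ in absolute value.

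*Proof.* Following [20, 21], define

$$\mathcal Kg(x)=\sum_{t=0}^{k-1}\int_{\Sigma_t}D^tg(\lambda_0x_1+\dots+\lambda_tx_{t+1})[x-x_1,\dots,x-x_t]\,d\lambda,$$

where $\Sigma_t$ is the standard $t$-simplex with total measure $1/t!$. Apply $\mathcal K$ to each coordinate of $\nabla\psi$. The result is a polynomial field of degree at most $k-1$, with coefficients bounded by $C\|\psi\|_{C^k}$.

Suppose first that $\psi(x)=h(\langle v,x\rangle)$ for a univariate polynomial $h$. By the Hermite–Genocchi formula, $\mathcal K\nabla\psi(x)=v\,\pi(\langle v,x\rangle)$, where $\pi$ is the Newton interpolant of $h'$ at the points $\langle v,x_i\rangle$. This field is a gradient, and it agrees with $\nabla\psi$ at every $x_i$.

Such functions span all polynomials, which are dense in $C^k(Q)$. Both properties are preserved under linear combinations and $C^k$ limits. They therefore hold for every $\psi$. Take $\Pi$ to be the potential of $\mathcal K\nabla\psi$ that vanishes at 0. ∎

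**Proof of Theorem 4.** Constants depend only on $d$ and $s$. Let $K'=K-d$.

*The base problem.* Write $w=(x,y)\in\mathbb R^d\times\mathbb R$ and let $V(w)=-y$. Define

$$F_i^0(w)=\|x-e_i/4\|^2+y^2\quad(i\le d),\qquad F_i^0(w)=\|w\|^2\quad(i>d).$$

The model of a mixture $\alpha$ is $(x_\alpha,0)$, where $x_\alpha=(\alpha_1,\dots,\alpha_d)/4$.

For $\rho$ at most a small constant $\rho_0$, choose points $x_1,\dots,x_N$ in $\{x\ge0:\|x\|_1\le1/8\}$ at pairwise distances greater than $\rho$. We can take $N\ge2$ and $c\rho^{-d}\le N\le C\rho^{-d}$. With $v=(0,-1)$, define the disjointly supported bumps

$$\psi_j(w)=\rho^{s+1}\psi_v\big((w-(x_j,0))/\rho\big).$$

*The noise.* Form a list of features $(\varphi_u)$. It contains $\psi_1,\dots,\psi_N$. If $k\le s$, it also contains all monomials of degrees $1,\dots,k$ in $\arctan w_1,\dots,\arctan w_{d+1}$. We scale these monomials by a small constant, so that any combination of them with coefficients in $[-1,1]$ has derivatives of orders $1,\dots,s+1$ bounded by $1/8$.

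Under the *null*, a sample from source $i$ has loss

$$F_i^0+\sum_u\zeta_u\varphi_u,$$

where the $\zeta_u$ are independent $N(0,\sigma^2)$ variables clipped to $[-1,1]$. For $i>d$ and $j\le N$, *alternative $(i,j)$* adds $\theta\psi_j$ to every sample from source $i$. Here $\theta\in(0,1]$.

The total perturbation has derivatives of orders $1,\dots,s+1$ bounded by $3/8$. All these problems are therefore $s$-smooth instances for $\kappa\ge3$. In each of them, $P_t$ lies in a slab of thickness $t$ in the unit ball. A volume comparison gives $\mathcal N(P_t,t)\le C(d)\,t^{-d}$ for $t\le8$.

*Low regret requires locating the bump.* Consider alternative $(i,j)$. Put weights $4x_j$ on the first $d$ sources, and put the remaining weight $\omega\ge1/2$ on source $i$. The resulting model is $(x_j,\omega a\theta\rho^s/2)$, since this point lies in the region where $\psi_j$ is linear. Thus

$$G^*\le-a\theta\rho^s/4.$$

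If $\|x_{\hat\alpha}-x_j\|>\rho/2$, the bump vanishes near $(x_{\hat\alpha},0)$, and so $G(\hat\alpha)=0$. The regret is therefore at least $a\theta\rho^s/4$ outside the event

$$E_j=\{\|x_{\hat\alpha}-x_j\|\le\rho/2\}.$$

These events are disjoint.

*Information in one sample.* For now, omit the clipping. After subtracting known terms, each coordinate of a gradient of a given sample has the form $\langle h_t,\zeta\rangle+b_t$. The vector $h_t$ is determined by the query. The shift $b_t$ is zero under the null. Under alternative $(i,j)$, for a sample from source $i$, it is the corresponding coordinate of $\theta\nabla\psi_j$.

For every possible set of queries to this sample, there is a vector $\zeta'$ with

$$\langle h_t,\zeta'\rangle=b_t\ \text{ for all }t,\qquad\|\zeta'\|\le C\theta\rho^{s-\ell}.\tag{9}$$

There are two cases.

- If $k>s$, then $\ell=s$. Put coefficient $\theta$ on the feature $\psi_j$.
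- If $k\le s$, then $\ell=k-1$. Apply Lemma 5 to $\theta\psi_j$ in the coordinates $\arctan w_l$, extended by zero to the closed cube. Its $C^k$ norm is at most $C\theta\rho^{s+1-k}$. By the chain rule, matching gradients in these coordinates also matches them in $w$.

If no query lies in the support of $\psi_j$, we can instead take $\zeta'=0$.

Apply Gram–Schmidt to the vectors $h_t$, in the order in which they are queried, to get orthonormal vectors $\tilde h_t$. By (9), a linearly dependent measurement is the same function of the earlier answers under both laws, so it can be skipped.

Given the past, each remaining answer is equivalent to a draw from $N(0,\sigma^2)$ under the null, and from $N(\langle\tilde h_t,\zeta'\rangle,\sigma^2)$ under the alternative. This mean is determined by the queries made so far, even though $\zeta'$ may depend on later ones. By Bessel's inequality, the conditional divergences for this sample sum to at most $\|\zeta'\|^2/(2\sigma^2)$ on every path.

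*Summing over samples.* Let $n_{ij}$ count the samples from source $i$ that are queried in the support of $\psi_j$. Then $\sum_{i,j}n_{ij}\le\Lambda$. The samples are independent, so the chain rule gives, for the unclipped transcript laws,

$$\frac1{K'N}\sum_{i,j}\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})\le\frac{C\Lambda\,\theta^2\rho^{2s-2\ell+d}}{K'\sigma^2}.\tag{10}$$

Put $\eta=c_1K'\sigma^2/\Lambda$ for a small constant $c_1$, and choose the parameters as follows.

- If $d\le2\ell$, take $\rho=\rho_0$ and $\theta=\sqrt\eta$.
- If $d>2\ell$, take $\theta=1$ and $\rho=\eta^{1/(2s-2\ell+d)}$.

In both cases $\theta\rho^s\ge c\,\eta^{1/p(d)}$, and the right side of (10) is at most $1/32$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/8$. The average of $\mathbb P_{ij}(E_j)$ is then at most $1/N+1/8\le5/8$.

It remains to restore the clipping. At most $\Lambda$ samples are queried, and each has at most $C\Lambda/\sigma^2$ features. The probability that any of their coefficients is clipped is at most

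$$C\Lambda^2\sigma^{-2}e^{-1/(2\sigma^2)}.$$

This is at most $1/8$ when $\sigma^{-2}$ is a large enough multiple of $\log\Lambda$.

Hence, under some alternative, the regret is at least $a\theta\rho^s/4$ with probability at least $1/4$. Its expectation is at least $c\,(K'/(\Lambda\log\Lambda))^{1/p(d)}$. ∎
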